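# What Does It Cost Not to Know the Noise?

Claude

*Autonomous unpublished manuscript*

Many voting rules eventually recover a true ranking of $m$ alternatives under every noise model that is monotonic in the Kendall tau distance. This guarantee is attractive because the designer rarely knows the noise, but it does not say how many votes are wasted. We ask: *How many more* votes does a single rule need than the best rule tailored to the noise model at hand? For the Kemeny rule and the modal ranking rule, the overhead is at least exponential in $m$. We show that the best possible overhead is $m^{1/6}$, up to logarithmic factors. We construct one rule whose sample complexity is within a factor $O(m^{1/6}\log^7 m)$ of optimal under all monotonic noise models simultaneously, whether a model calls for a handful of votes or for more than $m!$. We also prove that every rule loses a factor $\Omega(m^{1/6}/\log m)$ under some monotonic noise model.

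## 1. INTRODUCTION

When votes are noisy observations of a true ranking, a voting rule can be judged by how quickly it finds that ranking. If the noise model is known, the natural choice is its maximum likelihood estimator. For Mallows' model this is the Kemeny rule [Young 1988].

Caragiannis, Procaccia, and Shah [2013] gave two kinds of guarantees for a much larger family, the *pairwise-majority consistent (PM-c)* rules. The first is quantitative: under Mallows' model, these rules use an asymptotically optimal number of votes. The second is qualitative: given infinitely many votes, they find the truth under every *monotonic* noise model, that is, whenever the probability of a vote decreases with its Kendall tau (KT) distance from the truth.

A designer who pays for votes and does not know the noise would like both guarantees at once. She may face a homogeneous crowd, a few experts hidden among spammers, or any mixture of skill levels, and all of these can be described by monotonic noise models. Is there one rule that is nearly as economical, under each such model, as the best rule designed for it?

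### 1.1. Our contribution

We define the *overhead* of a rule as the largest ratio, over monotonic noise models, between its sample complexity and that of the best rule for the model. Our main result is that the smallest achievable overhead lies between
$$\Omega(m^{1/6}/\log m)\quad\text{and}\quad O(m^{1/6}\log^7 m).$$

Section 3 examines existing rules. PM-c rules need at most about the square of the optimal number of votes, and the Kemeny rule can need that many. Its overhead is superexponential.

Section 4 collects tools that reduce questions about rankings to questions about distances. In Section 5 we prove the lower bound. We give a family of noise models in which $O(m^{11/6}\log m)$ votes suffice if the model is known, while $\Omega(m^2)$ are necessary if it is not. In Section 6 we construct a rule that matches this gap. Its overhead depends only on $m$, and its analysis assumes no smoothness of the noise.

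The factor $m^{1/6}$ is a ratio of two lengths. Swapping $m/2$ disjoint adjacent pairs of the true ranking changes its distance from a very noisy vote by about $m^{1/2}$. A rule that knows where the probabilities drop can exploit the drops at this resolution. In the hardest models, the votes themselves locate the drops only to within $m^{2/3}$.

### 1.2. Related work

Caragiannis et al. [2014] show that the *modal ranking* rule, which returns the most frequent vote, is accurate in the limit for monotonic noise with respect to every distance. Finite-sample results have concentrated on parametric families. These include Mallows models and their block variants [Rubinstein and Vardi 2017; Busa-Fekete et al. 2019], concentric mixtures [Collas and Irurozki 2021], and Mallows models with an unknown $L_\alpha$ distance [Alimohammadi and Asgari 2025]. Liu and Moitra [2023] allow adversarial corruption of a Mallows sample. None of these works competes with the best rule for an arbitrary monotonic model.

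The closest work concerns estimating the center of an unknown symmetric density on the line. Adaptation is asymptotically free for regular densities [Stone 1975]. In finite samples, Compton and Valiant [2025] show that it is nearly free for mixtures of a few log-concave densities, but has a polynomial cost for unimodal ones. Wang and Gao [2026] remove the logarithmic losses for densities with monotone hazard rate. We borrow two ideas from Compton and Valiant: staircases with random steps as hard instances, and comparisons of square roots of interval frequencies. Their loss is a power of the sample size, for which they prove a lower bound. Ours is bounded independently of the sample size, and we determine its exponent.

Our rule is a tournament of tests in the tradition of Le Cam [1986] and Birgé [1983]. Its use of sample splitting and Markov's inequality resembles that of Wasserman et al. [2020]. The pairing argument in Lemma 4.2 is classical; see Hollander et al. [1977].

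## 2. PRELIMINARIES

There are $m$ alternatives, and $d(\sigma,\tau)$ denotes the KT distance, the number of pairs on which rankings $\sigma$ and $\tau$ disagree. Put
$$M=\tbinom m2,\qquad k=\lfloor m/2\rfloor,\qquad W=\lceil m^{2/3}\rceil .$$
Throughout, $m$ exceeds a suitable absolute constant, logarithms are natural, and $\lesssim$ and $\gtrsim$ hide absolute constants.

Let $\tau_{a\leftrightarrow b}$ be $\tau$ with $a$ and $b$ exchanged. The KT distance is *swap-increasing* [Caragiannis et al. 2013, Lemma 3.5]: if both $\sigma$ and $\tau$ prefer $a$ to $b$, then $d(\tau_{a\leftrightarrow b},\sigma)\ge d(\tau,\sigma)+1$, with equality when $a$ and $b$ are adjacent in $\sigma$.

### 2.1. Noise models

Fix $\sigma$ and let $X=d(\tau,\sigma)$. Unless otherwise indicated, $\Pr$ and $\mathbb E$ refer to a uniformly random $\tau$. Write $s(x)=\Pr[X=x]$ and $F(x)=\Pr[X\le x]$. It is well known that $X$ is a sum of independent uniform variables on $\{0,\dots,i-1\}$, for $i=1,\dots,m$. Hence $s$ is symmetric about $M/2$, and both $s$ and $F$ are log-concave. In particular,
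$$F(x+1)\le mF(x)\ \text{ for } x\ge0,\qquad F(x)\le m^2s(x)\ \text{ for } x\le M/2. \tag{1}$$

A *shape* is a nonincreasing function $f:\{0,\dots,M\}\to\mathbb R_{\ge0}$ with $\mathbb E f(X)=1$. Given true ranking $\sigma$, it generates independent votes from
$$P_{\sigma,f}(\tau)=f(d(\tau,\sigma))/m!.$$
We write $\Pr_f$ and $\mathbb E_f$ for this distribution, and let $Q_f(x)=\Pr_f[X\le x]$. Conditioned on $X$, the law of a vote does not depend on $f$.

A *monotonic noise model* is a strictly decreasing shape. These are the $d_{KT}$-monotonic models of Caragiannis et al. that do not depend on the names of the alternatives.

Mallows' model is the shape proportional to $e^{-\nu x}$, and we denote it by $\Pr_\nu$. By log-concavity, $x$ is a most likely value of $X$ under $\Pr_\nu$ for the following choices of $\nu$, so
$$\Pr\nolimits_\nu[X=x]\ge m^{-2}\quad\text{if } e^\nu=\frac{s(x)}{s(x-1)}\text{ or } e^\nu=\frac{s(x+1)}{s(x)}. \tag{2}$$

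### 2.2. Voting rules and their overhead

A (randomized) voting rule maps any number of votes to a ranking. It is *PM-c* if it returns $\sigma$ whenever strict majorities agree with $\sigma$ on all pairs. The *Kemeny rule* returns a ranking with minimum total distance to the votes.

Let $N^r(f)$ be the least $n$ such that, for every $\sigma$, rule $r$ returns $\sigma$ with probability at least $3/4$ given $n$ votes from $P_{\sigma,f}$. The error can be reduced to $\epsilon$ by $O(\log(1/\epsilon))$ repetitions. Let $N^*(f)=\min_r N^r(f)$, where the minimizing rule may depend on $f$.

*Definition 2.1 (Overhead).* The overhead of $r$ is the supremum of $N^r(f)/N^*(f)$ over all monotonic noise models $f$.

Every shape is a limit of strictly decreasing ones. For a bounded number of votes, success probabilities are continuous in the shape, uniformly over rules. The probability bounds in our examples all have slack, so we may describe the examples by weakly decreasing shapes.

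## 3. CLASSICAL RULES PAY AN EXPONENTIAL PRICE

We begin with the rules that are already known to be accurate in the limit.

THEOREM 3.1. *Every PM-c rule $r$ satisfies $N^r(f)=O(N^*(f)^2\log m)$. The Kemeny rule has overhead $\Omega((m!)^{1/3})$, and the modal ranking rule has overhead $e^{\Omega(m)}$.*

PROOF. Suppose that $\sigma$ prefers $a$ to $b$. Since $d$ is swap-increasing, the margin $\Pr_f[a\succ b]-\Pr_f[b\succ a]$ equals the total variation distance between $P_{\sigma,f}$ and $P_{\sigma_{a\leftrightarrow b},f}$. It is therefore at least $1/(2N^*(f))$. Hoeffding's inequality and a union bound give the first claim.

For the Kemeny rule, let a vote equal the truth with probability $\eta=(m!)^{-1/3}$ and be uniform otherwise. Among $\lceil10/\eta\rceil$ votes, the truth is the only repeated vote with probability at least $0.99$. Thus $N^*=O(1/\eta)$.

The Kemeny rule can return the truth only if weak majorities order its top two alternatives correctly, and also its next two. For uniform votes this has probability at most $(3/4)^2$. In our model, the joint orientation of these two pairs has $\chi^2$-divergence $3\eta^2$ from uniform. By Pinsker's inequality, the success probability with at most $\eta^{-2}/100$ votes is at most $9/16+1/8<3/4$.

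Finally, consider Mallows' model with $\nu=\log2$, where $N^*=O(\log m)$ [Caragiannis et al. 2013, Theorem 3.6]. A vote equals the truth with probability at most $(2/3)^{m-1}$, and the modal ranking rule needs such a vote. □ (Theorem 3.1)

## 4. MOVING FROM RANKINGS TO DISTANCES

Fix $\sigma$ and $j\le k$ disjoint pairs that are adjacent in $\sigma$. Let $Y$ be the number of these pairs that $\tau$ inverts, and let $R=X-Y$. Exchanging one of the pairs in $\tau$ leaves $R$ unchanged. For uniform $\tau$, the $j$ orientations are therefore fair coins independent of $R$. If $\sigma'$ is obtained from $\sigma$ by swapping some of the pairs, then $d(\tau,\sigma')$ is $R$ plus the number of the $j$ pairs on which $\tau$ and $\sigma'$ disagree.

The generating function of $R$ is proportional to the $q$-multinomial coefficient $[m]_q!/(1+q)^j$. Gaussian binomial coefficients are symmetric and unimodal, and so are their products [Stanley 1989]. Hence the law of $R$ depends only on $j$, and is unimodal and symmetric about $(M-j)/2$.

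Let $X'=R+Y'$, where $Y'$ is an independent copy of $Y$, and define
$$V_j(h)=\mathbb E\operatorname{Var}(h(X)\mid R)=\tfrac12\,\mathbb E\,(h(X)-h(X'))^2 .$$
When $j$ is not specified we take $j=k$, and we write $V=V_k$. If $h$ has *drops* $a_t=h(t)-h(t+1)$ at the *thresholds* $t\in\{0,\dots,M-1\}$, then
$$V(h)=\sum_{t,t'}a_ta_{t'}K(t,t'),\qquad K(t,t')=\Pr[X\le\min(t,t'),\ X'>\max(t,t')]. \tag{3}$$

LEMMA 4.1. *(a) $V_j(h)\ge (j/k)V(h)$. (b) For every $j\ge1$ and $x\le M/2$, $\Pr[X'\ge x+\sqrt j/2\mid X=x]\gtrsim1$.*

PROOF. For (a), take $k$ pairs, condition on $R$, and expand $h(X)$ in the Fourier–Walsh basis of the orientations. The variance due to a set of $j$ pairs is the total weight of the characters that meet the set. A random set of $j$ pairs meets each nonconstant character with probability at least $j/k$.

For (b), $\Pr[Y=y\mid X=x]$ is proportional to $\binom jy\Pr[R=x-y]$. If $y\le j/2$, then $x-y$ is at least as close to $(M-j)/2$ as $x-(j-y)$ is. Hence $\Pr[Y\le j/2\mid X=x]\ge1/2$. Independently, $Y'\ge(j+\sqrt j)/2$ with a probability that is positive for each $j$ and has a positive limit. □ (Lemma 4.1)

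We next compare arbitrary rankings $\sigma\ne\sigma'$. Call $i$ *broken* if their sets of top $i$ alternatives differ. Let $j(\sigma,\sigma')\in\{1,\dots,k\}$ be half the number of broken indices, rounded up.

LEMMA 4.2. *For each $\sigma$, at most $m^{4j}$ rankings $\sigma'$ have $j(\sigma,\sigma')=j$. For any such $\sigma'$, any shapes $f,g$, and any $\nu\ge0$,*
$$\sum_\tau\sqrt{P_{\sigma,f}(\tau)P_{\sigma',g}(\tau)}\le1-\tfrac12V_j(\sqrt f), \tag{4}$$
$$\mathbb E\,e^{-\nu(d(\tau,\sigma)+d(\tau,\sigma'))/2}\le\cosh(\nu/2)^{-j}\;\mathbb E\,e^{-\nu X}. \tag{5}$$

PROOF. The ranking $\sigma'$ is determined by the broken indices and the alternatives it places in those positions. There are at most $m^{2j}$ choices for each.

We claim that for nonincreasing functions $u$ and $v$,
$$\mathbb E[u(d(\tau,\sigma))\,v(d(\tau,\sigma'))]\le\mathbb E[u(R+Y)\,v(R+j-Y)]. \tag{6}$$
Regard $\sigma$ as the identity. A reduced word for $\sigma'$ contains the transposition $(i,i+1)$ for every broken $i$. Choose $j$ broken indices, no two consecutive, and let $\sigma''$ be the product of their transpositions. The right side of (6) is the left side with $\sigma''$ in place of $\sigma'$.

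By the subword property of the Bruhat order [Björner and Brenti 2005, Theorem 2.2.2], $\sigma'$ is reached from $\sigma''$ by steps $\sigma_1\mapsto(\sigma_1)_{a\leftrightarrow b}$ in which both $\sigma$ and $\sigma_1$ prefer $a$ to $b$. Writing $\bar\tau=\tau_{a\leftrightarrow b}$, such a step decreases the expectation by
$$\frac1{m!}\sum_{\tau:\,a\succ_\tau b}\big(u(d(\tau,\sigma))-u(d(\bar\tau,\sigma))\big)\big(v(d(\tau,\sigma_1))-v(d(\bar\tau,\sigma_1))\big).$$
This is nonnegative because $d$ is swap-increasing, which proves (6).

Taking $u(x)=v(x)=e^{-\nu x/2}$ gives (5). For (4), take $u=\sqrt f$ and $v=\sqrt g$. The right side of (6) is then $1-\frac12\mathbb E(u(R+Y)-v(R+j-Y))^2$. Given $R$, the two terms are oppositely monotone in $Y$, so the variance of their difference is at least that of $u(R+Y)$. □ (Lemma 4.2)

Finally, we bound $N^*$ from below. With $j=k$, define
$$\bar f(R)=\mathbb E[f(X)\mid R],\qquad L=\log\frac{f(X)}{\bar f(R)},\qquad I(f)=\mathbb E_fL.$$
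For $\theta\in\{0,1\}^k$, let $\sigma^\theta$ be $\sigma$ with the pairs indicated by $\theta$ swapped. If $\theta$ is uniform, then $I(f)$ is the mutual information between $\theta$ and one vote from $P_{\sigma^\theta,f}$. Since $n$ votes carry information at most $nI(f)$, Fano's inequality gives
$$N^*(f)\gtrsim m/I(f). \tag{7}$$

## 5. EVERY RULE PAYS A POLYNOMIAL PRICE

Our hard noise models are staircases. The votes that land next to a step are the informative ones, and we hide the steps so that a rule cannot tell which votes these are.

THEOREM 5.1. *For every voting rule $r$ there is a monotonic noise model $f$ with $N^*(f)=O(m^{11/6}\log m)$ and $N^r(f)=\Omega(m^2)$. Hence every rule has overhead $\Omega(m^{1/6}/\log m)$.*

PROOF. Each summand of $X$ is at most $1/16$ of its maximum with probability at least $1/16$. By (1), $s(\lfloor M/16\rfloor)\ge16^{-m}/m^2$. Hoeffding's inequality gives $s(\lceil M/4\rceil)\le e^{-\Omega(m)}$, whereas $s(\lfloor M/2\rfloor)\ge m^{-2}$. By log-concavity, there are constants $c_0,C_0>0$ such that
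$$\frac{c_0}m\le\log\frac{s(x+1)}{s(x)}\le\frac{C_0}m\qquad\text{for } M/10\le x\le M/4. \tag{8}$$

*The staircases.* Let $x_i=\lceil M/8\rceil+iW$ for $0\le i\le T$, where $T=\Theta(m^{4/3})$ is the largest integer with $x_T\le M/4$. Given integers $z_i\in[x_i,x_{i+1})$ for $0\le i<T$, define
$$g_z(x)=\begin{cases}1/s(x_0)&x\le x_0,\\ 1/s(x_i)&x_i\le x\le z_i,\\ 1/s(x_{i+1})&z_i<x\le x_{i+1},\\ e^{-C_0(x-x_T)/m}/s(x_T)&x\ge x_T.\end{cases}$$
By (8) and log-concavity, $s(x)g_z(x)\le2$ everywhere, and $s(x)g_z(x)\ge1/2$ on $[x_0,x_T]$. Thus $Z_z=\mathbb Eg_z(X)$ lies in $[M/20,\,2m^2]$. Our shapes are $f_z=g_z/Z_z$. Step $i$ has relative height $b_i=1-s(x_i)/s(x_{i+1})=\Theta(m^{-1/3})$.

*When $z$ is known.* Lemma 4.1(b) and (8) give $K(z_i,z_i)\gtrsim\sqrt m\,s(z_i)$. The squared drop of $\sqrt{f_z}$ at $z_i$ is of order $b_i^2/(m^2s(z_i))$. Keeping only these terms of (3), we get
$$V(\sqrt{f_z})\gtrsim T\sqrt m\cdot m^{-2/3}\cdot m^{-2}\gtrsim m^{-5/6}.$$
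By Markov's inequality, $\sigma'$ has likelihood at least that of the truth $\sigma$ with probability at most the $n$th power of the left side of (4), with $f=g=f_z$. By Lemmas 4.1(a) and 4.2, maximum likelihood errs with probability at most
$$\sum_{j\ge1}m^{4j}\exp\big(-njV(\sqrt{f_z})/(2k)\big).$$
This is $o(1)$ for some $n=O(m^{11/6}\log m)$.

*When $z$ is unknown.* Choose the $z_i$ and $\theta\in\{0,1\}^k$ uniformly and independently. Let $\varepsilon\in(0,1)$ be a small constant. Form a profile $\pi$ in which each ranking $\tau$ appears, independently, a Poisson number of times with mean $\varepsilon g_z(d(\tau,\sigma^\theta))/m!$. We will show that the mutual information satisfies
$$I(\theta;\pi)=O(\varepsilon k). \tag{9}$$

First we explain why this suffices. Let $n_0=\lfloor\varepsilon M/40\rfloor$, and suppose that $N^r(f_z)\le n_0$ for every $z$. With probability $1-o(1)$, the profile has at least $n_0$ votes. Given $\pi$ and the number $n=N^r(f_z)$, we can run $r$ on $n$ votes drawn from $\pi$ without replacement. This recovers $\theta$ with probability at least $2/3$. Fano's inequality then gives $(2k/3-1)\log2\le O(\varepsilon k)+\log n_0$, which is false for small $\varepsilon$.

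To prove (9), note that $I(\theta;\pi)\le\sum_l I(\theta_l;\pi\mid\theta_{-l})$, because the bits of $\theta$ are independent. Fix $l$ and $\theta_{-l}$. The information about $\theta_l$ is at most $H^2(P_0,P_1)=\sum(\sqrt{P_0}-\sqrt{P_1})^2$, where $P_0,P_1$ are the laws of $\pi$ given $\theta_l=0,1$. It remains to show that $H^2(P_0,P_1)=O(\varepsilon)$.

Define $R$ and $Y$ using the single pair $l$ and the ranking with $\theta_l=0$. The numbers $N_{t,y}$ of votes with $R=t$ and $Y=y$ form a sufficient statistic. Given $z$, they are independent Poisson variables. Their means are $\varepsilon p_tg_z(t+y)$ if $\theta_l=0$, and $\varepsilon p_tg_z(t+1-y)$ if $\theta_l=1$, where $p_t=\Pr[R=t]/2\le s(t)$.

The quantity $H^2$ is subadditive over independent coordinates. The counts with $t<x_0$ contribute nothing. Each $t\ge x_T$ contributes at most $2\varepsilon p_t(\sqrt{g_z(t)}-\sqrt{g_z(t+1)})^2=O(\varepsilon/m^2)$, for a total of $O(\varepsilon)$. The remaining counts form $T$ independent blocks, one for each range $x_i\le t<x_{i+1}$.

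Fix a block and put $b=b_i$. Let $\mathbb E_\circ$ refer to independent Poisson counts $N_{t,y}$ with means $\alpha_t=\varepsilon p_t/s(x_i)\le2\varepsilon$. With all indices ranging over the block, set
$$\xi_{t,y}=(1-b)^{N_{t,y}}e^{b\alpha_t},\qquad U_t=\prod_{t'>t}\xi_{t',0}\,\xi_{t',1}.$$
After averaging over $z_i$, the two laws of the block have densities
$$\Lambda_0=\frac1W\sum_tU_t\xi_{t,1},\qquad\Lambda_1=\frac1W\sum_tU_t\xi_{t,0}.$$
Exchanging $N_{t,0}$ with $N_{t,1}$ preserves the reference law, every $U_{t'}$, and $\Lambda_0+\Lambda_1$. It negates the $t$th term of $\Lambda_0-\Lambda_1$ and fixes the others. Cross terms therefore vanish, and the block contributes at most
$$\mathbb E_\circ\frac{(\Lambda_0-\Lambda_1)^2}{\Lambda_0+\Lambda_1}
=\frac1{W^2}\sum_t\mathbb E_\circ\frac{U_t^2(\xi_{t,1}-\xi_{t,0})^2}{\Lambda_0+\Lambda_1}
\le\frac1{W^3}\sum_{t,t'}\mathbb E_\circ\frac{U_t^2(\xi_{t,1}-\xi_{t,0})^2}{U_{t'}\,\xi_{t',1}},$$
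where the last step drops $\Lambda_1$ and uses the convexity of $1/x$.

For $p\in\{-1,0,1,2\}$ we have
$$\mathbb E_\circ\xi_{t,y}^p=\exp\big(\alpha_t((1-b)^p-1+pb)\big)=e^{O(\varepsilon b^2)}.$$
Each expectation in the double sum factors over the $W$ indices of the block. The factor at $t$ combines three products of such moments with coefficients $1,-2,1$, so it is $O(\varepsilon b^2)$. The other factors multiply to $e^{O(\varepsilon Wb^2)}=O(1)$. Each block thus contributes $O(\varepsilon b^2/W)=O(\varepsilon m^{-4/3})$. Summing over the $T$ blocks proves (9). □ (Theorem 5.1)

## 6. A RULE WITH NEARLY OPTIMAL OVERHEAD

We now show that staircases are essentially the worst case. The idea is to let every candidate ranking estimate the noise on the assumption that it is the truth, and then to test candidates against each other on fresh votes.

### 6.1. What must be learned about the noise?

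By (4), a rule can separate rankings once it has certified that $V(\sqrt f)$ is large. Our first lemma says that a rough estimate of $f$ certifies this, at a loss of about $m^{1/6}$. Call shapes $f,g$ *$\delta$-close* if
$$\Big|\sqrt{\Pr\nolimits_f[X\in J]}-\sqrt{\Pr\nolimits_g[X\in J]}\Big|\le\delta\quad\text{for every interval } J.$$

LEMMA 6.1. *If $f$ and $g$ are $\delta$-close, then $V(\sqrt f)\lesssim\big(m^{1/6}V(\sqrt g)+m^{7/6}\delta^2\big)\log^2m$.*

The benchmark (7) involves $I(f)$, which can be much larger than $V(\sqrt f)$. Our second lemma says that this happens only if there is a well-separated group of accurate voters.

LEMMA 6.2. *Every shape $f$ satisfies at least one of the following.*

*(i) $I(f)\le36\,V(\sqrt f)\log^4m$.*

*(ii) There are $\lambda\in(0,1]$ and radii $\rho<\rho'\le M/2$ such that $\gamma=k\lambda^2\ge\log^2m$, $s(x)\ge e^\lambda s(x-1)$ for $1\le x\le\rho'$, and*
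$$F(\rho')\ge e^\gamma F(\rho),\qquad Q_f(\rho')\le2Q_f(\rho),\qquad I(f)\lesssim\gamma\,Q_f(\rho)\log^3m .$$

The two lemmas are proved in Appendices A and B.

### 6.2. The rule

We use the following theorem [Le Cam 1986, Section 16.4; see also Goldenshluger et al. 2015]. Let $\mathcal P$ and $\mathcal P'$ be compact convex sets of distributions on a finite set, with $\sum\sqrt{PP'}\le\alpha$ for all $P\in\mathcal P$ and $P'\in\mathcal P'$. Then some test between the two sets, using $n$ samples, errs with probability at most $\alpha^n$ under every member of either set.

Split the votes at random into two halves of size $n$, discarding one vote if necessary. Put $\delta=5\sqrt{(\log m)/n}$. For each ranking $\sigma$, let $\hat p_\sigma(J)$ be the fraction of the first half whose distance from $\sigma$ lies in $J$. Let $\mathcal C_\sigma$ be the set of shapes $g$ such that
$$\Big|\sqrt{\Pr\nolimits_g[X\in J]}-\sqrt{\hat p_\sigma(J)}\Big|\le\delta/2\quad\text{for every interval } J.$$
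This set is compact and convex. With $j=j(\sigma,\sigma')$, we say that $\sigma$ *defeats* $\sigma'$ if it passes either of the following tests on the second half.

*The shape test.* This test is run only if $\mathcal C_\sigma\ne\emptyset$ and
$$V_j(\sqrt g)\ge\frac{12j\log m}{n}\quad\text{for all } g\in\mathcal C_\sigma. \tag{10}$$
It is Le Cam's test between $\{P_{\sigma,g}:g\in\mathcal C_\sigma\}$ and $\{P_{\sigma',g}:g\text{ is any shape}\}$, and $\sigma$ passes if the first set is chosen. By (4), both error probabilities are at most $m^{-6j}$.

*The ball test.* Consider radii $\rho<\rho'$ and $q\in\{1,\dots,m\}$ with $F(\rho')\ge e^qF(\rho)$. Call a vote $\tau$ a *witness* if $d(\tau,\sigma)\le\rho$ and $F(d(\tau,\sigma'))\ge e^qF(d(\tau,\sigma))$. Let
$$\Phi(\tau)=1-\tfrac12\mathbb 1[d(\tau,\sigma')\le\rho']+\frac{e^q}{2m^2}\mathbb 1[\tau\text{ is a witness}].$$
Then $\sigma$ passes if, for some such triple $(\rho,\rho',q)$, the product of $\Phi(\tau)$ over the second half is at least $m^{11j}$.

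*Definition 6.3 (Calibrated Tournament Rule).* The calibrated tournament rule returns the ranking that defeats all others if there is exactly one such ranking. Otherwise it returns a uniformly random ranking.

THEOREM 6.4. *There is a constant $C$ such that, under every monotonic noise model $f$, the calibrated tournament rule returns the true ranking with probability $1-o(1)$ whenever $n\ge Cm^{1/6}\log^7m\cdot N^*(f)$. Hence its overhead is $O(m^{1/6}\log^7m)$.*

PROOF. By Lemma 4.2, failure probabilities of $O(m^{-6j})$ per opponent sum to $O(m^{-2})$. We show that with high probability the truth is undefeated and defeats every other ranking.

*The truth is undefeated.* Suppose that $\sigma'$ is the truth. Whatever the first half is, $\sigma$ passes the shape test with probability at most $m^{-6j}$.

For the ball test, fix a triple. For $x\le\rho$, let $x^+\le\rho'$ be the least integer with $F(x^+)\ge e^qF(x)$. A vote is a witness at distance $x$ from $\sigma$ with probability at most
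$$s(x)f(x^+)\le s(x)\,Q_f(\rho')/F(x^+)\le e^{-q}Q_f(\rho').$$
Summing over $x$ shows that $\Phi$ has mean at most $1$. There are at most $m^5$ triples, so by Markov's inequality $\sigma$ passes with probability at most $m^{5-11j}\le m^{-6j}$.

*The truth defeats all others.* From now on $\sigma$ is the truth. The Chernoff bound for a binomial proportion gives $\Pr[|\sqrt{\hat p}-\sqrt p|>\delta/2]\le2e^{-n\delta^2/4}$. There are at most $m^4$ intervals, so $f\in\mathcal C_\sigma$ with probability $1-o(1)$. Assume that this holds. Then every $g\in\mathcal C_\sigma$ is $\delta$-close to $f$. Fix an opponent $\sigma'$ and let $j=j(\sigma,\sigma')$.

*Case 1: Lemma 6.2(i) holds.* By (7), $V(\sqrt f)\gtrsim Cm^{7/6}(\log^3m)/n$. For large $C$ this absorbs the $\delta^2$ term in Lemma 6.1, so $V(\sqrt g)\gtrsim Cm(\log m)/n$ for all $g\in\mathcal C_\sigma$. Lemma 4.1(a) gives (10). Hence $\sigma$ passes the shape test with probability at least $1-m^{-6j}$.

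In the remaining cases Lemma 6.2(ii) holds. Put $\eta=Q_f(\rho)$. By (7),
$$n\eta\lambda^2\gtrsim\log^4m. \tag{11}$$

*Case 2: $j\lambda^2\le\log^2m$.* By (11), $\delta^2=o(\eta)$. Every $g\in\mathcal C_\sigma$ therefore has $Q_g(\rho)\ge\eta/2$ and $Q_g(\rho')\le3\eta$. The latter implies $g(\rho')F(\rho)\le3\eta e^{-\gamma}$. Let $u=\max\{\sqrt g-\sqrt{g(\rho')},0\}$, extended by zero beyond $M$. By the triangle inequality in $L^2$,
$$\|u(X)\|_2\ge\sqrt{Q_g(\rho)}-\sqrt{g(\rho')F(\rho)}\ge\sqrt\eta/2 .$$
Let $\omega=\lceil\sqrt j/2\rceil$. The function $u$ vanishes from $\rho'$ on, and $s$ grows by a factor of at least $e^\lambda$ per step up to $\rho'$. Hence $\mathbb Eu(X+\omega)^2\le e^{-\lambda\omega}\mathbb Eu(X)^2$. It follows that
$$V_j(\sqrt g)\ge V_j(u)\gtrsim\mathbb E(u(X)-u(X+\omega))^2\ge(1-e^{-\lambda\omega/2})^2\,\frac\eta4\gtrsim\eta\min\{1,j\lambda^2\}.$$
The first step holds because truncation contracts differences, and the second is Lemma 4.1(b). By (11), the right side is at least $\eta j\lambda^2/\log^2m\gtrsim j(\log^2m)/n$. So (10) holds, and we conclude as in Case 1.

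*Case 3: $j\lambda^2>\log^2m$.* We use the ball test with the radii $\rho,\rho'$ and $q=\lfloor j\lambda^2/20\rfloor\le\gamma$. Fix $x\le\rho$, and let $y=x^+-1\ge x$ and $\nu=\log(s(y+1)/s(y))\ge\lambda$. For uniform $\tau$,
$$\Pr[d(\tau,\sigma)=x,\ d(\tau,\sigma')\le y]\le\frac{e^{\nu y}\,\mathbb Ee^{-\nu X}}{\cosh(\lambda/2)^j}\le m^2s(y)e^{-j\lambda^2/9}\le m^4e^{q-20q/9}s(x).$$
The first step is Markov's inequality with (5), the second uses (2), and the third uses $s(y)\le F(y)<e^qF(x)$ and (1). Since $q\gtrsim\log^2m$, a vote at distance $x$ from $\sigma$ fails to be a witness with probability at most $e^{-q}$.

Let $N$ be the number of votes in the second half within distance $\rho$ of $\sigma$. By (11), $N\ge n\eta/2$ with probability $1-o(1)$, and this event does not depend on $\sigma'$. Given such an $N$, the probability of fewer than $n\eta/4$ witnesses is at most $2^Ne^{-qN/2}\le e^{-qn\eta/6}$.

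Among sets of its size, a ball around $\sigma$ has the largest probability. So a vote satisfies $d(\tau,\sigma')\le\rho'$ with probability at most $Q_f(\rho')\le2\eta$. By the Chernoff bound, more than $qn\eta/8$ votes do so with probability at most $2^{-qn\eta/8}$. Outside these two failure events,
$$\sum_\tau\log\Phi(\tau)\ge\frac{n\eta}4\big(q-\log(2m^2)\big)-\frac{qn\eta}8\log2\ge\frac{qn\eta}8 .$$
By (11), $qn\eta\gtrsim j\log^4m$. Hence $\sigma$ passes, and both failure probabilities are at most $m^{-6j}$. □ (Theorem 6.4)

The rule can also be made as robust as the modal ranking rule. Given $n'$ votes in total, first check whether one ranking occurs at least $m(n')^{3/4}$ more times than every other, and return it if so. By Hoeffding's inequality, this step errs with probability at most $m!\,e^{-m^2\sqrt{n'}/2}$, so Theorem 6.4 is unaffected. The modified rule is accurate in the limit whenever the truth is the unique most likely vote. This covers monotonic noise with respect to any distance.

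## 7. DISCUSSION

Rules that are equally accurate in the limit can have very different overheads, from superexponential down to about $m^{1/6}$. The remaining factor is hard to avoid even with partial knowledge of the noise. The proof of Theorem 5.1 still applies if the rule receives $o(m)$ bits of advice about the noise model, since these add only $o(m)$ to the information in Fano's inequality.

Our bounds leave a polylogarithmic gap, which we have not tried to optimize. More importantly, the calibrated tournament rule examines all $m!$ rankings. What overhead can a polynomial-time rule achieve?

Finally, our proofs rely on the KT distance, in particular on the decomposition $X=R+Y$. Caragiannis et al. [2013] characterized the distances for which all PM-c rules are accurate in the limit under all monotonic noise, and these include the footrule and maximum displacement distances. Does each of them admit a rule with polynomial overhead, and how does the exponent depend on the distance?

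## REFERENCES

ALIMOHAMMADI, Y. AND ASGARI, K. 2025. Mallows model with learned distance metrics: Sampling and maximum likelihood estimation. arXiv:2507.08108.

BIRGÉ, L. 1983. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete 65*, 181–237.

BJÖRNER, A. AND BRENTI, F. 2005. *Combinatorics of Coxeter Groups*. Springer.

BUSA-FEKETE, R., FOTAKIS, D., SZÖRÉNYI, B., AND ZAMPETAKIS, M. 2019. Optimal learning of Mallows block model. In *Proc. of 32nd COLT*.

CARAGIANNIS, I., PROCACCIA, A. D., AND SHAH, N. 2013. When do noisy votes reveal the truth? In *Proc. of 14th EC*.

CARAGIANNIS, I., PROCACCIA, A. D., AND SHAH, N. 2014. Modal ranking: A uniquely robust voting rule. In *Proc. of 28th AAAI*.

COLLAS, F. AND IRUROZKI, E. 2021. Concentric mixtures of Mallows models for top-k rankings: Sampling and identifiability. In *Proc. of 38th ICML*.

COMPTON, S. AND VALIANT, G. 2025. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

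GOLDENSHLUGER, A., JUDITSKY, A., AND NEMIROVSKI, A. 2015. Hypothesis testing by convex optimization. *Electronic Journal of Statistics 9*.

HOLLANDER, M., PROSCHAN, F., AND SETHURAMAN, J. 1977. Functions decreasing in transposition and their applications in ranking problems. *Annals of Statistics 5*, 722–733.

LE CAM, L. 1986. *Asymptotic Methods in Statistical Decision Theory*. Springer.

LIU, A. AND MOITRA, A. 2023. Robust voting rules from algorithmic robust statistics. In *Proc. of 34th SODA*.

RUBINSTEIN, A. AND VARDI, S. 2017. Sorting from noisier samples. In *Proc. of 28th SODA*.

STANLEY, R. P. 1989. Log-concave and unimodal sequences in algebra, combinatorics, and geometry. *Annals of the New York Academy of Sciences 576*, 500–535.

STONE, C. J. 1975. Adaptive maximum likelihood estimators of a location parameter. *Annals of Statistics 3*, 267–284.

WANG, Q. AND GAO, C. 2026. Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.

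WASSERMAN, L., RAMDAS, A., AND BALAKRISHNAN, S. 2020. Universal inference. *PNAS 117*, 16880–16890.

YOUNG, H. P. 1988. Condorcet's theory of voting. *American Political Science Review 82*, 1231–1244.

## A. CLOSE SHAPES HAVE COMPARABLE VARIANCE

We approximate $V$ by a weighted sum of squares over cells of thresholds. For a threshold $t$ and an integer $u\ge1$, define
$$G(t)=\min\{F(t),1-F(t)\},\qquad\mu_u(t)=\min\{\Pr[t-u<X\le t],\ \Pr[t<X\le t+u]\}.$$
The functions $G$, $\mu_u$ and $K$ are invariant under the reflection $t\mapsto M-1-t$. Call $t$ *left* if $t\le(M-1)/2$. For left thresholds both minima are attained by their first terms, so (1) gives $G/m^2\le\mu_u\le G$. On the left thresholds $\mu_u$ is nondecreasing, and $\mu_u/G$ is nonincreasing because $F$ is log-concave. Consequently, for all $t,t'$ and $c\ge1$,
$$G(t)\le cG(t')\ \Longrightarrow\ \mu_u(t)\le c\,\mu_u(t'). \tag{12}$$

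Let $w=\lceil\sqrt k/4\rceil$. Since $\lceil\sqrt k/2\rceil\ge2w-1$, Lemma 4.1(b) and reflection give
$$K(t,t')\gtrsim\min\{\mu_w(t),\mu_w(t')\}\quad\text{if } |t-t'|<w. \tag{13}$$

We also need the following tail bound, valid for all $t$ and $u\ge1$:
$$\Pr[X\le t-u,\ X'>t]\le2e^{-u^2/(2k)}F(t). \tag{14}$$
Let $B$ be the distribution function of $\mathrm{Bin}(k,1/2)$. After conditioning on $R$, it suffices to show that $B(y-u)(1-B(y))\le2e^{-u^2/(2k)}B(y)$ for each integer $y\ge0$. Put $y_0=\lfloor(k+u)/2\rfloor$. If $y\ge y_0$, apply Hoeffding's inequality to $1-B(y)$. Otherwise, log-concavity of $B$ and Hoeffding's inequality give $B(y-u)/B(y)\le B(y_0-u)/B(y_0)\le2e^{-u^2/(2k)}$.

PROOF OF LEMMA 6.1. A *cell* is a maximal interval of thresholds on which $\lfloor t/W\rfloor$ and $\lfloor\log_2G(t)\rfloor$ are both constant. Since $G$ is unimodal and at least $1/m!$, the second quantity changes $O(m\log m)$ times. There are thus $O(m^{4/3})$ cells.

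For a cell $J$, let $\mu_J=\min_{t\in J}\mu_w(t)$. By (12), $\mu_w\le2\mu_J$ on $J$. For nonincreasing $h$, let $A_J(h)$ be the sum of its drops in $J$, and put
$$D(h)=\sum_J\mu_JA_J(h)^2 .$$
Write $h=\sqrt f$ and $h'=\sqrt g$. The lemma follows by combining three estimates.

*Step 1: $D(h')\lesssim m^{1/6}V(h')$.* Cut each cell into $O(W/w)=O(m^{1/6})$ pieces of at most $w$ consecutive thresholds. All terms of (3) are nonnegative. Keep those in which $t$ and $t'$ lie in the same piece, and apply (13) and the Cauchy–Schwarz inequality.

*Step 2: $V(h)\lesssim D(h)\log^2m$.* Split the drops of $h$ into those at left thresholds and the rest. Since $\sqrt V$ is a seminorm, reflection allows us to treat only the first part.

For left $t$, apply (14) with $u=\lceil2\sqrt{k\log m}\rceil$ to get
$$K(t,t)\le\lceil u/w\rceil\mu_w(t)+2F(t)/m^2\lesssim\mu_w(t)\log m .$$
Since $K(t,t')\le\min\{K(t,t),K(t',t')\}$, we have $K(t,t')\lesssim\sqrt{\mu_w(t)\mu_w(t')}\,\log m$.

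Call left thresholds $t\le t'$ *near* if $t'-t<W$ and $F(t)>m^{-8}F(t')$. Near thresholds are $O(\log m)$ cells apart, so they contribute $O(D(h)\log^2m)$ to (3). For any other pair, $K(t,t')\le F(t)$ and (14) imply $K(t,t')^2\le m^{-8}F(t)F(t')$. Hence $K(t,t')\le m^{-2}\sqrt{\mu_w(t)\mu_w(t')}$. There are fewer than $m^2$ cells, so by Cauchy–Schwarz these pairs contribute $O(D(h))$.

*Step 3: $D(h)\lesssim D(h')+m^{7/6}\delta^2$.* Fix a cell $J=[t,t']$. Let $J^-=[x,t]$ be the shortest interval ending at $t$ with $\Pr[X\in J^-]\ge\mu_W(t)/2$. Let $J^+=[t'+1,x']$ be the shortest interval starting at $t'+1$ with $\Pr[X\in J^+]\ge\mu_W(t')/2$. Each has at most $W$ points. Monotonicity and $\delta$-closeness give
$$h(t)\le h'(x)+\frac\delta{\sqrt{\Pr[X\in J^-]}},\qquad h(t'+1)\ge h'(x')-\frac\delta{\sqrt{\Pr[X\in J^+]}}.$$
Subtracting and using (12), we obtain
$$A_J(h)\le h'(x)-h'(x')+O\big(\delta/\sqrt{\mu_W(t)}\big).$$

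Since $J^-$ and $J^+$ are shortest and $\mu_W\le G$, the function $G$ varies by at most a constant factor on the thresholds $x,\dots,x'-1$. There are at most $3W$ of these thresholds. They therefore meet $O(1)$ consecutive cells, including $J$, whose weights are comparable to $\mu_J$ by (12). Squaring and summing gives
$$D(h)\lesssim D(h')+\delta^2\sum_J\frac{\mu_w(t_J)}{\mu_W(t_J)},$$
where $t_J$ is the first threshold of $J$.

Every ratio in this sum is at most $1$. For left $t$ we have $\mu_w(t)\le ws(t)$ and $\mu_W(t)\ge Ws(t-W)$. The ratio is thus at most $2w/W$ unless $s(t)>2s(t-W)$. In that case log-concavity gives $1\ge s(t)\ge2^{\lfloor t/W\rfloor}/m!$, so $\lfloor t/W\rfloor\le\log_2m!$. Only $O(m\log m)$ cells contain such a threshold or its reflection. The sum is therefore $O(m^{4/3}w/W+m\log m)=O(m^{7/6})$. □ (Lemma 6.1)

## B. EXCESS INFORMATION COMES FROM ACCURATE VOTERS

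PROOF OF LEMMA 6.2. Write $h=\sqrt f$, $I=I(f)$, $Q=Q_f$, and $\ell_0=\log^4m$. Assume that (i) fails.

*Step 1: some votes are very informative.* Since $f$ is nonincreasing, $\bar f(R)\ge f(X)B(Y)$, with $B$ as in Appendix A. Hence
$$L\le-\log B(Y)\le k. \tag{15}$$
For $0\le a\le e^{\ell_0}b$ we have $a\log(a/b)-a+b\le9\ell_0(\sqrt a-\sqrt b)^2$. Indeed, the left side is at most $(a-b)^2/b$ when $a\le4b$, and at most $a\ell_0$ otherwise. We also have $\mathbb E\big(h(X)-\sqrt{\bar f(R)}\big)^2\le2V(h)$, because $\sqrt{\bar f(R)}\ge\mathbb E[h(X)\mid R]$. Taking $a=f(X)$ and $b=\bar f(R)$ yields
$$I\le18\ell_0V(h)+\mathbb E_f\big[L\cdot\mathbb 1[L\ge\ell_0]\big].$$
As (i) fails, the last term is at least $I/2$. By (15) and a dyadic decomposition, there is $\ell\in[\ell_0,k]$ such that
$$\eta:=\Pr\nolimits_f[L\ge\ell]\gtrsim\frac I{\ell\log m}. \tag{16}$$

Let $a_t$ be the drops of $h$. By Cauchy–Schwarz, (3) and (13),
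$$\operatorname{Var}h(X)\le\Big(\sum_ta_t\sqrt{G(t)}\Big)^2\le m^4\sum_ta_t^2\mu_w(t)\lesssim m^4V(h)\le m^4I .$$
Since $\mathbb Eh(X)^2=1$, we get $\mathbb E(h(X)-1)^2\le2\operatorname{Var}h(X)\le m^6\eta$. Using $f\le2+2(h-1)^2$, we conclude that
$$Q(x)\le2F(x)+2m^6\eta\quad\text{for all } x. \tag{17}$$

*Step 2: these votes lie in a small ball.* If $\bar f(R)\le1/4$, then $\mathbb E[(h(X)-1)^2\mid R]\ge1/4$. Therefore
$$\Pr\nolimits_f[\bar f(R)\le e^{-\ell/2}]\le e^{-\ell/2}\Pr[\bar f(R)\le1/4]\le4e^{-\ell/2}m^6\eta\le\eta/4 .$$
Outside this event, $L\ge\ell$ implies $f(X)\ge e^{\ell/2}$. Let $x^*$ be the largest $x$ with $f(x)\ge e^{\ell/2}$. Then $\Pr_f[L\ge\ell,\ X\le x^*]\ge3\eta/4$. Combining $F(x^*)\le e^{-\ell/2}Q(x^*)$ with (17) gives $Q(x^*)\le4m^6\eta$ and $F(x^*)\le e^{-\ell/3}\eta$. In particular, $x^*<M/2$.

For $\nu>0$, let $x_\nu\le M/2$ be the largest maximizer of $s(x)e^{-\nu x}$. For $1\le x\le M$, we have $s(x)\ge e^\nu s(x-1)$ exactly when $x\le x_\nu$. Put $\kappa=\frac1{10}\sqrt{\ell/k}$.

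Suppose that $x_{3\kappa}<x\le x^*$, and let $\nu=\log(s(x)/s(x-1))\in[0,3\kappa)$. Under $\Pr_\nu$, the variable $Y$ is $\mathrm{Bin}(k,1/(1+e^\nu))$ and independent of $R$. Its density relative to $\mathrm{Bin}(k,1/2)$ has second moment $(1+\tanh^2(\nu/2))^k\le e^{k\nu^2/4}$. Since $\Pr[B(Y)\le e^{-\ell}]\le e^{-\ell}$, Cauchy–Schwarz gives $\Pr_\nu[B(Y)\le e^{-\ell}]\le e^{-\ell/3}$.

By (2) and (15), $\Pr_f[L\ge\ell\mid X=x]\le m^2e^{-\ell/3}$. Summing over these $x$ gives
$$\Pr\nolimits_f[L\ge\ell,\ x_{3\kappa}<X\le x^*]\le m^2e^{-\ell/3}Q(x^*)\le\eta/4 .$$
Hence $\rho_0=\min\{x^*,x_{3\kappa}\}$ satisfies $Q(\rho_0)\ge\eta/2$ and $F(\rho_0)\le e^{-\ell/3}\eta$.

*Step 3: the ball can be enlarged.* Let $\psi(\nu)=\log\mathbb Ee^{-\nu X}$ and $\phi(\nu)=\log s(x_\nu)-\nu x_\nu$, so that $\psi-2\log m\le\phi\le\psi$. On $[0,3\kappa]$ we have $\psi''(\nu)=\operatorname{Var}_\nu X\ge\operatorname{Var}_\nu Y\ge k/5$. By maximality, $\phi(2\kappa)\ge\phi(\kappa)-\kappa x_\kappa$ and $\phi(2\kappa)\ge\phi(3\kappa)+\kappa x_{3\kappa}$. Adding these inequalities gives
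$$\kappa(x_\kappa-x_{3\kappa})\ge\phi(\kappa)-2\phi(2\kappa)+\phi(3\kappa)\ge\frac{k\kappa^2}5-4\log m\ge\frac\ell{1000}.$$
Up to $x_\kappa$, the function $s$ grows by a factor of at least $e^\kappa$ per step. Therefore $F(x_\kappa)\ge e^{\ell/1000}F(\rho_0)$.

*Step 4: some enlargement gains little probability.* Put $\gamma=\ell/\log^2m$ and $\lambda=\sqrt{\gamma/k}\le\kappa$. Define $\rho_{i+1}$ as the least $x$ with $F(x)\ge e^\gamma F(\rho_i)$. By (1), for $i\le\lceil10\log m\rceil$ these radii exist and satisfy
$$F(\rho_i)\le(me^\gamma)^iF(\rho_0)\le e^{o(\ell)}F(\rho_0)\le\min\{\eta,F(x_\kappa)\}.$$
Thus $\rho_i\le x_\kappa$, and (17) gives $\eta/2\le Q(\rho_i)\le4m^6\eta$.

Since $2^{10\log m}>8m^6$, some $i<\lceil10\log m\rceil$ has $Q(\rho_{i+1})\le2Q(\rho_i)$. Take $\rho=\rho_i$ and $\rho'=\rho_{i+1}$. By (16),
$$\gamma\,Q(\rho)\ge\frac{\eta\ell}{2\log^2m}\gtrsim\frac I{\log^3m},$$
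so all the conditions in (ii) hold. □ (Lemma 6.2)
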